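\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\let\emptyset\varnothing
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Inv}{\operatorname{Inv}}

\begin{document}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{df}{Definition}
\mainmatter

\title{Level $r$ consensus implies pairwise symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Level $r$ consensus implies pairwise symmetry}
\institute{}

\maketitle

\begin{abstract}
We prove that a profile with consensus of any level $r\leq K!/2$ around $\succ_0$ satisfies a discrete form of Plott's condition. Apart from some holders of $\succ_0$, the individuals split into pairs, and two partners never both contradict $\succ_0$ on the same two alternatives. Hence, if individuals compare rankings by the inversion metric, no ranking defeats $\succ_0$ in a majority vote, and with an odd number of individuals $\succ_0$ defeats every other ranking. The main step extends Berge's pairing theorem from hereditary families of sets to lower sets of the Bruhat order.
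\end{abstract}

Mahajne, Nitzan and Volij \cite{MNV} proposed level $r$ consensus as a weakening of unanimity under which social choice remains stable. Our notation is close to that of \cite{MNV} and \cite{Pol}. There are $K>2$ alternatives, forming the set $A=\{1,\ldots,K\}$, and $n$ individuals, forming the set $N$. We write $\PP$ for the set of linear orders on $A$, called \emph{preference relations} or \emph{rankings}. For a profile $\pi=(\succ_1,\ldots,\succ_n)\in\PP^n$, the number of individuals who hold the ranking $\sigma$ is $\mu_\pi(\sigma)$, and $\mu_\pi(C)=\sum_{\sigma\in C}\mu_\pi(\sigma)$ for $C\subseteq\PP$.

Fix $\succ_0\in\PP$ and name the alternatives so that $1\succ_0 2\succ_0\cdots\succ_0K$. A ranking is written from best to worst as a permutation $\sigma=\sigma(1)\ldots\sigma(K)$, so that $\succ_0$ is the identity. Let $\Inv(\sigma)$ be the set of pairs $\{a,b\}$ on which $\sigma$ and $\succ_0$ disagree. The \emph{inversion metric} is
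$$
d(\sigma,\tau)=|\Inv(\sigma)\mathbin{\triangle}\Inv(\tau)|.
$$

Let $\sigma^{ab}$ be the result of exchanging $a$ and $b$ in $\sigma$. We call $\delta:\PP\to\mathbb{R}$ \emph{monotone} if
$$
\delta(\sigma^{ab})\leq\delta(\sigma)\quad\text{whenever }\{a,b\}\in\Inv(\sigma).
$$
The distance $d(\sigma,\succ_0)$ is monotone. So are the footrule $\sum_p|\sigma(p)-p|$, Spearman's distance $\sum_p(\sigma(p)-p)^2$ and the largest displacement $\max_p|\sigma(p)-p|$, see \cite[Sect.~4.1]{JLL}. The next two definitions are given in \cite{MNV} for $\delta=d(\cdot,\succ_0)$, which is the function meant when no other is named.

\begin{df}
For disjoint nonempty sets $C,C'\subseteq\PP$ we write $C\geq_\delta C'$ if some bijection $\phi:C\to C'$ satisfies $\delta(\sigma)\leq\delta(\phi(\sigma))$ for all $\sigma\in C$. We write $C>_\delta C'$ if, in addition, one of these inequalities is strict.
\end{df}

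\begin{df}
Let $1\leq r\leq K!/2$. A profile $\pi$ exhibits \emph{consensus of level $r$} around $\succ_0$ with respect to $\delta$ if
\begin{enumerate}
\item $\mu_\pi(C)\geq\mu_\pi(C')$ for all $r$-element sets with $C\geq_\delta C'$, and
\item $\mu_\pi(C)>\mu_\pi(C')$ for some $r$-element sets with $C>_\delta C'$.
\end{enumerate}
\end{df}

By Proposition 1 of \cite{MNV}, the condition becomes weaker as $r$ grows. Poliakov \cite[Theorem 1]{Pol} showed that the levels $r\leq K!/2-c$ all coincide, where $2c$ is the number of spheres around $\succ_0$ of odd cardinality. At these levels $\mu_\pi$ is a non-increasing function of the distance to $\succ_0$. The last level is much less rigid. For instance, it contains every profile in which more than half of the individuals hold $\succ_0$.

Theorem 1 of \cite{MNV} shows that, at any level, the best alternative of $\succ_0$ is a Condorcet winner, and that $\succ_0$ is the majority relation if $n$ is odd. By Theorem 2 of \cite{MNV}, all scoring rules select this alternative if $r\leq(K-1)!$. Nitzan, Nitzan and Segal-Halevi \cite{NNS} obtained the same conclusions under \emph{flexible consensus}, which requires only that $\mu_\pi(\sigma)>\mu_\pi(\tau)$ imply $d(\sigma,\succ_0)\leq d(\tau,\succ_0)$.

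These results concern contests between alternatives. But a consensus singles out a whole ranking, and one would like to know whether this ranking survives a vote. Suppose that, of two rankings, each individual supports the one nearer to her own in the metric $d$, and abstains in case of a tie. A ranking is \emph{popular} if no other ranking receives more votes in a contest with it. Van Zuylen, Schalekamp and Williamson \cite{ZSW} introduced this notion for absolute majorities. We use the more demanding version of Kraiczy, Cseh and Manlove \cite{KCM}. Deciding whether a given ranking can be defeated is NP-hard. Support of $3/4$ of the individuals on every pair of alternatives protects it against absolute majorities, and no smaller fraction does \cite{KCM}. Under consensus the support on every pair may be arbitrarily close to $1/2$.

Popularity does not follow from the conclusions of \cite{MNV,NNS} either. In the profile
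$$
123456,\quad123456,\quad214356,\quad213465,\quad124365
$$
the majority relation is $\succ_0$ and every scoring rule selects the alternative $1$. Yet $214365$ defeats $\succ_0$ by three votes to two. This is the familiar Ostrogorski paradox. We show that consensus of any level excludes it, because consensus forces the following structure on the profile.

\begin{df}
Rankings $\sigma$ and $\tau$ are \emph{opposed} if $\Inv(\sigma)\cap\Inv(\tau)=\emptyset$, or equivalently
$$
d(\sigma,\tau)=d(\sigma,\succ_0)+d(\succ_0,\tau).
$$
A profile is \emph{pairwise symmetric} around $\succ_0$ if $N$ can be partitioned into pairs of individuals with opposed rankings and single individuals who hold $\succ_0$.
\end{df}

This is the analogue for rankings of Plott's condition \cite{Plott} for a majority equilibrium in Euclidean space, under which the voters come in pairs lying in opposite directions from the equilibrium. Definition 2 only compares sums of frequencies and makes no reference to directions. Nevertheless, we prove in Theorem 2 that it implies pairwise symmetry, for every level and every monotone $\delta$.

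The essential case is a profile that lists each element of a ball around $\succ_0$ once. More generally, call $I\subseteq\PP$ a \emph{lower set} if $\sigma^{ab}\in I$ whenever $\sigma\in I$ and $\{a,b\}\in\Inv(\sigma)$. These are the lower sets of the (strong) Bruhat order \cite[Sect.~2.1]{BB}.

Berge \cite{Berge}, strengthening a result of Erd\H{o}s, Herzog and Sch\"onheim \cite{EHS}, proved that a finite family of sets closed under taking subsets splits into pairs of disjoint sets, with $\emptyset$ possibly left over. Versions for distributive lattices appear in \cite{DHM}, but the Bruhat order is not a lattice. Berge's theorem is the special case of Theorem 1 in which only the pairs $\{1,2\},\{3,4\},\ldots$ are ever inverted. Our proof uses the classical divided difference operators \cite{BGG,Dem} and their triangular expansion \cite{KK}, taken in characteristic $2$. The idea of reading a matching off a determinant of this kind goes back to Tutte \cite{Tutte}.

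\begin{thm}
Let $I\subseteq\PP$ be a lower set. If $|I|$ is even, then $I$ can be partitioned into pairs of opposed rankings. If $|I|$ is odd, the same holds for $I\setminus\{\succ_0\}$.
\end{thm}

\begin{proof}
We may assume $I\neq\emptyset$. Let $s_p$ be the transposition of $p$ and $p+1$. Thus $\sigma s_p$ arises from $\sigma$ by exchanging the alternatives in places $p$ and $p+1$. A word $p_1\ldots p_k$ is \emph{reduced} if $s_{p_1}\cdots s_{p_k}$ is not a product of fewer than $k$ such transpositions. The length of a reduced word for $\sigma^{-1}\tau$ is $d(\sigma,\tau)$. We use two standard facts \cite[Theorems 3.3.1 and 2.2.2]{BB}.
\begin{itemize}
\item[(W)] A word that is not reduced can be turned into a word with two equal adjacent letters by the moves $pq\leftrightarrow qp$ for $|p-q|\geq2$ and $pqp\leftrightarrow qpq$ for $|p-q|=1$.
\item[(S)] A lower set that contains $\sigma$ contains the product of every subword of a reduced word for $\sigma$.
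\end{itemize}

Let $F=\mathbb{F}_2(x_1,\ldots,x_K)$ be the field of rational functions over the two-element field. On the space of functions $f:\PP\to F$ consider the bilinear form $\langle f,g\rangle=\sum_\sigma f(\sigma)g(\sigma)$ and the $F$-linear operators
$$
(D_pf)(\sigma)=\frac{f(\sigma)+f(\sigma s_p)}{x_{\sigma(p)}+x_{\sigma(p+1)}},\qquad 1\leq p<K.
$$

\begin{lm}
Each $D_p$ is self-adjoint. If the word $p_1\ldots p_k$ is not reduced, then $D_{p_1}\cdots D_{p_k}=0$.
\end{lm}

\begin{proof}
The matrix of $D_p$ is block diagonal. Its blocks are indexed by the sets $\{\sigma,\sigma s_p\}$ and have the form
$$
\frac{1}{x_a+x_b}\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$
So $D_p$ is self-adjoint, and $D_p^2=0$ because the characteristic is $2$. For $|p-q|\geq2$ the operators $D_p$ and $D_q$ involve different places and commute. By (W), it remains to check that
\begin{equation}\label{braid}
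D_pD_{p+1}D_p=D_{p+1}D_pD_{p+1}.
\end{equation}

Fix the alternatives outside the places $p,p+1,p+2$ and omit them from the notation. Let $a,b,c$ be the other three, and put $u=x_b+x_c$, $v=x_a+x_c$ and $w=x_a+x_b$. Then $u+v=w$. The value of $D_pf$ depends only on which of $a,b,c$ comes last, and equals respectively
$$
g_a=\frac{f(bca)+f(cba)}{u},\quad g_b=\frac{f(acb)+f(cab)}{v},\quad g_c=\frac{f(abc)+f(bac)}{w}.
$$
Therefore
$$
(D_pD_{p+1}D_pf)(abc)=\frac1w\left(\frac{g_c+g_b}{u}+\frac{g_c+g_a}{v}\right)=\frac{ug_a+vg_b+wg_c}{uvw}.
$$
This is the sum of $f$ over all six arrangements of $a,b,c$, divided by $uvw$. Reading the three places from right to left, we get the same value for the right side of (\ref{braid}). \qed
\end{proof}

Let $\chi_\tau$ be the indicator function of $\{\tau\}$, and let $\chi_0$ be that of $\{\succ_0\}$. For each $\sigma\in I$ choose a reduced word $p_1\ldots p_k$ and put
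$$
f_\sigma=D_{p_1}\cdots D_{p_k}\chi_0.
$$
Define a symmetric matrix $G$ by $G(\sigma,\tau)=\langle f_\sigma,f_\tau\rangle$ for $\sigma,\tau\in I$.

\begin{lm}
The matrix $G$ is nonsingular. If $G(\sigma,\tau)\neq0$, then $\sigma$ and $\tau$ are opposed.
\end{lm}

\begin{proof}
The function $D_p\chi_\rho$ is a nonzero multiple of $\chi_\rho+\chi_{\rho s_p}$. Applying $D_{p_k},\ldots,D_{p_1}$ in turn, we obtain $f_\sigma$ as a sum with one term for each subword of $p_1\ldots p_k$. The term of a subword with product $\tau$ is a nonzero multiple of $\chi_{\tau^{-1}}$, and $\tau\in I$ by (S). The whole word has product $\sigma$, while every proper subword has a product with fewer inversions.

Order $I$ by the number of inversions. Then the matrix $U=(f_\sigma(\tau^{-1}))_{\sigma,\tau\in I}$ is triangular with nonzero diagonal. All the functions $f_\sigma$ vanish outside $\{\tau^{-1}:\tau\in I\}$, so $G=UU^{T}$ and $\det G\neq0$.

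Now let $p_1\ldots p_k$ and $q_1\ldots q_l$ be the words chosen for $\sigma$ and $\tau$. By self-adjointness,
$$
G(\sigma,\tau)=\langle\chi_0,\;D_{p_k}\cdots D_{p_1}D_{q_1}\cdots D_{q_l}\chi_0\rangle.
$$
If this is nonzero, then $p_k\ldots p_1q_1\ldots q_l$ is reduced by Lemma 1. The product of this word is $\sigma^{-1}\tau$. Hence $d(\sigma,\tau)=k+l=d(\sigma,\succ_0)+d(\succ_0,\tau)$. \qed
\end{proof}

In characteristic $2$ we have
$$
\det G=\sum_\phi\prod_{\sigma\in I}G(\sigma,\phi(\sigma)),
$$
where $\phi$ runs over the permutations of $I$. Since $G$ is symmetric, the terms of $\phi$ and $\phi^{-1}$ are equal, and they cancel if $\phi\neq\phi^{-1}$. As $\det G\neq0$, some $\phi$ with $\phi=\phi^{-1}$ has a nonzero term. By Lemma 2, every $\sigma\in I$ is opposed to $\phi(\sigma)$. Only $\succ_0$ is opposed to itself, so $\phi$ fixes no other ranking. The two-element orbits of $\phi$ are the required pairs. \qed
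\end{proof}

We turn to arbitrary profiles. Put
$$
m_\delta(\pi)=\min\{\mu_\pi(C)-\mu_\pi(C'):\ C\geq_\delta C',\ |C|=|C'|=K!/2\}.
$$
Parity plays a part here, as it does in \cite{Pol}. There the spheres of odd size determine how far the collapse is proved. Here each ball of odd size supplies one spare holder of $\succ_0$, and consensus guarantees enough of them to repair all the irregularities of the profile.

\begin{thm}
Let $\delta$ be monotone, let $1\leq r\leq K!/2$, and let $\pi\in\PP^n$ exhibit consensus of level $r$ around $\succ_0$ with respect to $\delta$. Then $\pi$ is pairwise symmetric around $\succ_0$. Moreover, $m_\delta(\pi)\geq0$, and the partition can be chosen with at least $m_\delta(\pi)$ single individuals.
\end{thm}

\begin{proof}
By a \emph{ball} we mean a set $\{\sigma:\delta(\sigma)\leq y\}$ with $y\in\mathbb{R}$. The balls form a chain containing $\emptyset$ and $\PP$. They are lower sets because $\delta$ is monotone.

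\begin{df}
Let $X$ be a finite list of rankings. Choose some disjoint pairs of opposed entries of $X$. Count $+1$ for each unpaired entry equal to $\succ_0$ and $-1$ for each other unpaired entry. The largest total that can be obtained is the \emph{surplus} $h(X)$. A subset of $\PP$ is regarded as a list without repetitions.
\end{df}

\begin{lm}
For every $L\subseteq\PP$ and every ball $B$,
$$
h(L)\geq|L|-2\bigl(|L\setminus B|+\lfloor|B|/2\rfloor\bigr).
$$
\end{lm}

\begin{proof}
Theorem 1 gives $h(B)\geq|B|-2\lfloor|B|/2\rfloor$. Adding an entry to a list lowers the surplus by at most $1$, since the new entry may be left unpaired. Deleting an entry also lowers it by at most $1$: either the entry was unpaired, or we leave its partner unpaired. Hence
$$
h(L)\geq|B|-2\lfloor|B|/2\rfloor-|B\setminus L|-|L\setminus B|.
$$
Now substitute $|B|-|B\setminus L|=|L|-|L\setminus B|$. \qed
\end{proof}

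For an integer $t\geq0$ let $L_t=\{\sigma:\mu_\pi(\sigma)\geq t\}$. The next lemma finds one comparison of sets that controls all the $L_t$ at once. Its proof is the usual greedy algorithm for a matroid.

\begin{lm}
There is a partition $\PP=C\cup C'$ with $|C|=|C'|$ and $C\geq_\delta C'$ such that, for every $t\geq0$, some ball $B_t$ satisfies
\begin{equation}\label{greedy}
|C'\cap L_t|=|L_t\setminus B_t|+\lfloor|B_t|/2\rfloor.
\end{equation}
\end{lm}

\begin{proof}
Start with $C'=\emptyset$ and scan $\PP$ in non-increasing order of $\mu_\pi$. Add the current ranking to $C'$ whenever this preserves the inequalities
\begin{equation}\label{cap}
|C'\cap B|\leq\lfloor|B|/2\rfloor\quad\text{for all balls }B.
\end{equation}
At the end let $C=\PP\setminus C'$.

The set $L_t$ is an initial segment of the scan. Call a ball $B$ \emph{full} if $|C'\cap L_t\cap B|=\lfloor|B|/2\rfloor$. The empty ball is full, so there is a largest full ball $B_t$. A ranking in $L_t$ is rejected only if it lies in a ball whose bound (\ref{cap}) has already been reached. Such a ball is full and is therefore contained in $B_t$. Thus $L_t\setminus B_t\subseteq C'$, which gives (\ref{greedy}).

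For $t=0$ we get $|C'|=K!-\lceil|B_0|/2\rceil\geq K!/2$. The reverse inequality is (\ref{cap}) for $B=\PP$. So $|C|=|C'|$.

List both sets in non-decreasing order of $\delta$. By (\ref{cap}), each ball contains at least as many elements of $C$ as of $C'$. Hence the value of $\delta$ at the $j$-th element of $C$ is at most its value at the $j$-th element of $C'$, for every $j$. This means that $C\geq_\delta C'$. \qed
\end{proof}

Up to order, $\pi$ is the concatenation of the lists $L_1,L_2,\ldots$, and pairs may be chosen in each list separately. By Lemmas 3 and 4,
\begin{equation}\label{surplus}
\begin{aligned}
h(\pi)&\geq\sum_{t\geq1}h(L_t)\geq\sum_{t\geq1}\bigl(|L_t|-2|C'\cap L_t|\bigr)\\
&=n-2\mu_\pi(C')=\mu_\pi(C)-\mu_\pi(C')\geq m_\delta(\pi).
\end{aligned}
\end{equation}
So far $\pi$ could have been any profile.

We now use consensus to show that $m_\delta(\pi)\geq0$; compare Proposition 1 of \cite{MNV}. Let $E\geq_\delta E'$ be sets of size $K!/2$, with a bijection $\phi$ as in Definition 1. Every $r$-element set $S\subseteq E$ satisfies $S\geq_\delta\phi(S)$, so $\mu_\pi(S)\geq\mu_\pi(\phi(S))$. Each element of $E$ lies in the same number of such sets. Summing over $S$ gives $\mu_\pi(E)\geq\mu_\pi(E')$, as claimed.

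Choose pairs that attain $h(\pi)$. By (\ref{surplus}), the unpaired holders of $\succ_0$ outnumber the other unpaired individuals by at least $m_\delta(\pi)\geq0$. Since $\succ_0$ is opposed to every ranking, each of these other individuals can be given her own partner among the unpaired holders of $\succ_0$. At least $m_\delta(\pi)$ individuals remain single, and all of them hold $\succ_0$. \qed
\end{proof}

\begin{cor}
If the function $-\mu_\pi$ is monotone, then $\pi$ is pairwise symmetric around $\succ_0$. In particular, this is so under flexible consensus around $\succ_0$.
\end{cor}

\begin{proof}
The sets $L_1,L_2,\ldots$ are now lower sets, and we apply Theorem 1 to each of them. For the second claim, let $\{a,b\}\in\Inv(\sigma)$. Then $d(\sigma^{ab},\succ_0)<d(\sigma,\succ_0)$, so flexible consensus gives $\mu_\pi(\sigma^{ab})\geq\mu_\pi(\sigma)$. \qed
\end{proof}

Pairwise symmetry around $\succ_0$ is preserved when alternatives are deleted and when electorates are merged. It therefore holds for a society made up of groups that exhibit consensus around the same $\succ_0$ at different levels and for different monotone functions.

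To state the consequence for voting, let $Q$ be the set of pairs of alternatives, and call any $z\in[0,1]^Q$ a \emph{proposal}. A ranking $\sigma$ is identified with the indicator vector $(\sigma_q)_{q\in Q}$ of $\Inv(\sigma)$, so $\succ_0$ is the zero vector. Proposals also include tournaments, rankings with ties (coordinate $1/2$ for a tie) and lotteries over rankings (mean vectors). Given weights $w_q\geq0$ common to all individuals, a holder of $\sigma$ votes for the proposal with the smaller value of
$$
d_w(\sigma,z)=\sum_{q\in Q}w_q|z_q-\sigma_q|,
$$
and abstains if the values are equal. For a lottery this value is the expected weighted inversion distance.

\begin{cor}
Let $\pi$ satisfy the assumptions of Theorem 2 or of Corollary 1. Let $z$ and $z'$ be proposals with $z_q\leq z'_q$ for all $q$ and $\sum_qw_q(z'_q-z_q)>0$. Then $z$ receives at least as many votes as $z'$, and strictly more if $n$ is odd. Under the assumptions of Theorem 2 its lead is at least $m_\delta(\pi)$.

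In particular, $\succ_0$ is popular, and for odd $n$ it defeats every other ranking.
\end{cor}

\begin{proof}
Put
$$
H(\sigma)=d_w(\sigma,z')-d_w(\sigma,z)=\sum_{q\in Q}w_q(z'_q-z_q)(1-2\sigma_q).
$$
If $\sigma$ and $\tau$ are opposed, then $\sigma_q+\tau_q\leq1$ for all $q$, and so $H(\sigma)+H(\tau)\geq0$. Thus, whenever one member of a pair votes for $z'$, the other votes for $z$. Every single individual votes for $z$ because $H(\succ_0)>0$. The lead of $z$ is therefore at least the number of single individuals, and this number has the parity of $n$. For the last claim take $z=0$ and all weights equal to $1$. \qed
\end{proof}

Putting all the weight on one pair of alternatives, we recover the agreement of $\succ_0$ with majority rule proved in \cite{MNV,NNS}. The bound on the lead is attained for $\delta=d(\cdot,\succ_0)$ when a majority holds $\succ_0$ and everyone else holds its reverse.

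Up to doubling the electorate, pairwise symmetry is also necessary for stability in all votes of the following general kind. Let $\overline{\sigma}$ be the reverse of $\sigma$. Call $g:\PP\to\{-1,0,1\}$ a \emph{criterion} if $g(\overline{\sigma})=-g(\sigma)$ for all $\sigma$, and $g(\sigma)\geq g(\tau)$ whenever $\Inv(\sigma)\subseteq\Inv(\tau)$. The sign of the function $H$ above is an example.

\begin{prop}
For any profile $\pi$ the following conditions are equivalent:
\begin{enumerate}
\item $\sum_{i\in N}g(\succ_i)\geq0$ for every criterion $g$;
\item the profile consisting of two copies of $\pi$ is pairwise symmetric around $\succ_0$.
\end{enumerate}
\end{prop}

\begin{proof}
If $\sigma$ and $\tau$ are opposed, then $\Inv(\sigma)\subseteq\Inv(\overline{\tau})$, so $g(\sigma)+g(\tau)\geq0$. In particular $g(\succ_0)\geq0$. Hence condition 2 implies condition 1.

Assume condition 1. For $S\subseteq N$ let $\Gamma(S)$ be the set of individuals whose ranking is opposed to that of some member of $S$. Suppose that $|\Gamma(S)|<|S|$, and put $T=S\setminus\Gamma(S)$. Being opposed is a symmetric relation, so $\Gamma(T)\subseteq\Gamma(S)\setminus S$. It follows that $|\Gamma(T)|<|T|$ and $\Gamma(T)\cap T=\emptyset$.

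Let $g(\sigma)=-1$ if $\Inv(\sigma)\supseteq\Inv(\succ_i)$ for some $i\in T$. Let $g(\sigma)=1$ if $\sigma$ is opposed to $\succ_j$ for some $j\in T$, and let $g(\sigma)=0$ otherwise. The first two cases exclude each other, since together they would make $\succ_i$ and $\succ_j$ opposed. Reversal interchanges them. The first is preserved by enlarging $\Inv(\sigma)$ and the second by shrinking it. So $g$ is a criterion, and
$$
\sum_{i\in N}g(\succ_i)\leq|\Gamma(T)|-|T|<0,
$$
a contradiction.

By Hall's marriage theorem there is now a permutation $\phi$ of $N$ such that $\succ_i$ and $\succ_{\phi(i)}$ are opposed for all $i$. Pair the first copy of $i$ with the second copy of $\phi(i)$. \qed
\end{proof}

Two examples show the limits of these results. First, Theorem 1 needs closure under exchanges of all inverted pairs, and adjacent ones do not suffice. The set $\{123,213,231\}$ is closed under the latter, but $213$ and $231$ are not opposed.

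Second, consensus may be measured by any monotone function, but in Corollary 2 the individuals cannot vote by an arbitrary distance. Let $K=6$, and take once each of the $240$ rankings that place the alternative $6$ fifth or sixth. They form a lower set. Such a ranking is nearer to $512346$ than to $\succ_0$ in Spearman's distance exactly when $5\sigma^{-1}(5)<21-\sigma^{-1}(6)$, and farther exactly when the opposite strict inequality holds. With this distance, $512346$ defeats $\succ_0$ by $120$ votes to $96$.

\end{document}
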